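# A Short Proof of the Sample Complexity of Learning Regular Decision Processes Offline

Claude

*Autonomous unpublished manuscript*

## Abstract

Deb, Cipollone, Jonsson, Ronca and Talebi [1] analyze two variants of the state-merging algorithm AdaCT-H for learning a Regular Decision Process (RDP) from offline data. One uses Count-Min-Sketch (CMS), and the other uses a metric defined by formal languages. We give one short proof of correctness for both. It needs a single lemma, followed by a comparison with a run of the algorithm in which an oracle answers every test.

The dataset sizes printed in [1] are linear in the inverse distinguishability $1/\mu_0$, and we show that no algorithm can achieve them. We therefore prove the theorems with corrected dataset sizes, which are quadratic in $1/\mu_0$. The algorithm and its thresholds are unchanged, the constants are explicit, and the failure probability is halved.

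## 1 Introduction

In non-Markovian Reinforcement Learning (RL), the effect of an action can depend on the whole history. An RDP summarizes that history by the state of a hidden finite automaton. A learner that recovers the automaton can then apply methods for Markov decision processes.

AdaCT-H [2] recovers the automaton one layer at a time, merging candidate states whose observed futures look alike. The main results of [1], Theorems 1 and 2, state that two variants of it return the minimal RDP with probability at least $1-4AOQ\delta$, given respectively

$$
\widetilde{\mathcal O}\left(\frac{\sqrt H}{d_{\min}\,\mu_0}\right)\qquad\text{and}\qquad\widetilde{\mathcal O}\left(\frac{1}{d_{\min}\,\mu_0}\right)\tag{1}
$$

episodes. Here $A$, $O$ and $Q$ count actions, observations and states, $H$ is the horizon, $d_{\min}$ is the least occupancy of a transition, and $\mu_0$ is the distinguishability. The following example shows why (1) needs correcting.

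**Example 1 (Rare cue).** An episode opens with a cue $x$, $y$ or $z$, with probabilities $\frac{1-d}{2}$, $\frac{1-d}{2}$ and $d$. The agent then *bets* or *passes*, uniformly at random. Passing pays 0. Betting pays 1 with probability $\frac12+\mu$ after $x$ and $\frac12-\mu$ after $y$, and pays 0 otherwise. The cue $z$ acts either like $x$ or like $y$, and the automaton must record which. A learner with $N$ episodes must find the sign of a bias $\pm\mu$ from about $Nd/2$ coin tosses. This requires $N$ of order $1/(d\mu^2)$.

**Contributions.** We prove both theorems of [1] with corrected dataset sizes (Theorems 1 and 2), and show that the corrections are necessary (Theorem 3).

The proof in [1] uses five lemmas, an empirical Bernstein inequality, a calculation to extract the dataset size from it, and an induction over layers. Three observations shorten it.

1. We bound the error of each *multiset*, instead of each *test*. One triangle inequality then covers both outcomes of both tests.
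2. The number of episodes using a transition is binomial, so one line of Markov's inequality replaces the Bernstein calculation.
3. We bound probabilities only in the oracle run, where each multiset is conditionally an i.i.d. sample. This also covers the multisets created by merging, which the algorithm uses but the proof in [1] does not treat.

### 1.1 Related work

**RL in RDPs.** AdaCT-H is due to Cipollone et al. [2], whose argument is reused in [1]. The language metric and both tests are from [1]. A conference version of [1] appeared as [3]. As we recall it, that version reports an error inherited from [2] and states bounds quadratic in $1/\mu_0$, with a proof along the original lines. We therefore claim no priority for the corrected rates. We could consult only the abstract of [3], so our detailed comparisons are with [1]. Murjani and Patel [4] examine cases where distinguishability vanishes, which we exclude, as [1] does.

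**Automata learning.** Comparing states through Hoeffding confidence intervals goes back to Carrasco and Oncina [5]. PAC analyses based on distinguishability and on visit counts were developed in [6, 7]. Sketches are used for state merging in [8, 9], and [9] keeps one sketch per string length, as we do.

**Proof techniques.** Following an idealized execution up to the first disagreement is a standard coupling, known in cryptography as "identical until bad" [10]. Our lower bound is a standard two-point argument. Our contribution is the short analysis of AdaCT-H obtained from these tools.

## 2 Preliminaries

**Notation.** Logarithms are natural, and $\delta\in(0,1)$. For a nonempty multiset $\mathcal Z$, let $\hat p_{\mathcal Z}(X)$ be the fraction of its elements that lie in $X$. If $\mathcal Z$ consists of $n$ independent draws from $p$, Hoeffding's inequality [11] gives, for $s>0$,

$$
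\mathbb P\big(|\hat p_{\mathcal Z}(X)-p(X)|\ge s\big)\le 2\exp(-2ns^2).\tag{2}
$$

**Count-Min-Sketch.** A sketch with parameters $(\delta_c,\varepsilon)$ stores a nonnegative vector $v$ using random hash functions. For each coordinate $i$, it returns an estimate $\tilde v_i\in[v_i,\|v\|_1]$ that satisfies [12, Theorem 1]

$$
\mathbb P\big(\tilde v_i>v_i+\varepsilon\|v\|_1\big)\le\delta_c.\tag{3}
$$

All hash functions are drawn in advance, independently of the data.

### 2.1 Episodic RDPs

Let $\mathbf R$ be a minimal episodic RDP with $A\ge2$ actions, $O\ge2$ observations, $R$ reward values and $Q$ states. Its states form layers $\mathcal Q_0=\{q_0\},\mathcal Q_1,\dots,\mathcal Q_{H+1}$, the last of which is a single terminal state. A regular behavior policy $\pi^{\mathsf b}$ generates an episode $e_{0:H}=a_0o_0/r_0\cdots a_Ho_H/r_H$ by

$$
a_t\sim\pi^{\mathsf b}(q_t),\qquad o_t\sim\theta_{\mathsf o}(q_t,a_t),\qquad r_t\sim\theta_{\mathsf r}(q_t,a_t),\qquad q_{t+1}=\tau(q_t,a_to_t).
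$$

The action $a_0$ is a fixed dummy action, and $o_H$ is the termination symbol $o_\bot$. The dataset $\mathcal D$ consists of $N$ independent episodes $e^1,\dots,e^N$, whose states are hidden.

For $q\in\mathcal Q_{t+1}$, let $p_q$ be the law of the suffix $e_{t+1:H}$ generated from $q$. The prefix $e_{0:t}$ determines $q_{t+1}$, and later steps depend on the prefix only through this state. Hence:

> **(M)** Given the prefixes $e^1_{0:t},\dots,e^N_{0:t}$, the $N$ suffixes are independent, and the $k$-th has law $p_{q^k_{t+1}}$.

**Occupancy.** A transition $(q,ao)$ with $q\in\mathcal Q_t$ has occupancy $\mathbb P(q_t=q,\ a_to_t=ao)$. We call it *possible* if its occupancy is positive, and let $d_{\min}$ be the least occupancy of a possible transition. The minimum over all transitions is always zero, because $o_H=o_\bot$.

An algorithm *returns* $\mathbf R$ if its output has the states of $\mathbf R$, up to renaming, and agrees with $\tau$ on all possible transitions. Other transitions never appear in the data. As is implicit in [1], every state is visited with positive probability. Otherwise, our statements apply to the states that are.

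**Distinguishability.** For each $t\in\{0,\dots,H\}$, fix a nonempty family $\mathcal X_t$ of languages, that is, of sets of suffixes $e_{t+1:H}$. For real functions $f,g$ on $\mathcal X_t$, the language metric is

$$
L_{\mathcal X}(f,g)=\max_{X\in\mathcal X_t}|f(X)-g(X)|.
$$

It satisfies the triangle inequality. The families are arbitrary, so the hierarchy $\mathcal X_{i,j,k}$ of [1] is covered.

The prefix distance $L_\infty^{\mathsf p}$ is the case where $\mathcal X_t$ consists of the languages "the suffix begins with $w$", for all traces $w$ of at most $H-t$ steps. In that case

$$
|\mathcal X_t|\le\sum_{u=0}^{H-t}(ARO)^u\le2(ARO)^{H-t}.\tag{4}
$$

**Assumption 1.** For the metric in use, there is $\mu_0\in(0,1]$ such that $L_{\mathcal X}(p_q,p_{q'})\ge\mu_0$ for all distinct states $q,q'$ in the same layer.

## 3 State merging from offline data

In iteration $t$, AdaCT-H extends each learned state $q$ of layer $t$ by each pair $ao$. The resulting *candidate* $qao$ carries the multiset of suffixes of the episodes that pass through it. If a test declares the candidate distinct from all states already placed in layer $t+1$, it becomes a new state. Otherwise it is merged into a state not declared distinct, and their multisets are pooled. Appendix A gives the pseudocode.

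We fix two details that [1] leaves open. First, ties and the order of candidates in iteration $t$ may follow any rule that depends only on the prefixes $e^k_{0:t}$. A fixed order, order by size and order of first occurrence all qualify. Second, an empty candidate has an infinite test threshold, so it is merged and changes no multiset. We ignore empty candidates from now on.

## 4 A common analysis of the two variants

### 4.1 The statistical tests

Both tests of [1] compute an estimate $\tilde p_{\mathcal Z}$ from each multiset. In iteration $t$, they declare $\mathcal Z_1$ and $\mathcal Z_2$ distinct exactly when

$$
L_{\mathcal X}(\tilde p_{\mathcal Z_1},\tilde p_{\mathcal Z_2})\ \ge\ \sqrt{\frac{\beta_t}{\min(|\mathcal Z_1|,|\mathcal Z_2|)}}.\tag{5}
$$

**The CMS test.** The metric is $L^{\mathsf p}_\infty$, and $\tilde p_{\mathcal Z}$ is the sketched count of a prefix divided by $|\mathcal Z|$. The parameters are

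$$
\beta_t=8\log\frac{16(ARO)^{H-t}}{\delta},\qquad\delta_c=\frac{\delta}{8(ARO)^{H-t}},\qquad\varepsilon=\sqrt{\frac{\log(2/\delta_c)}{2|\mathcal Z|}}=\frac14\sqrt{\frac{\beta_t}{|\mathcal Z|}}.
$$

We keep one sketch per prefix length, so every stored vector has $\|v\|_1=|\mathcal Z|$, as the analysis in [1] assumes. Sketches with a smaller $\varepsilon$ work equally well.

**The language test.** The families $\mathcal X_t$ are arbitrary, $\tilde p_{\mathcal Z}=\hat p_{\mathcal Z}$, and $\beta_t=2\log(4|\mathcal X_t|/\delta)$. We write $|\mathcal X|=\max_t|\mathcal X_t|$.

### 4.2 Analysis

**Theorem 1.** *Under Assumption 1, AdaCT-H with the CMS test returns $\mathbf R$ with probability at least $1-2AOQ\delta$ whenever*

$$
N\ge\frac{64\log\big(16(ARO)^H/\delta\big)}{d_{\min}\,\mu_0^2}.
$$

**Theorem 2.** *Under Assumption 1, AdaCT-H with the language test returns $\mathbf R$ with probability at least $1-2AOQ\delta$ whenever*

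$$
N\ge\frac{16\log\big(4|\mathcal X|/\delta\big)}{d_{\min}\,\mu_0^2}.
$$

Appendix B proves the two theorems together. The next result, proved in Appendix C, explains why they differ from (1). It is not used in their proof.

**Theorem 3.** *Let $0<d\le\frac15$, $0<\mu\le\frac14$ and $H\ge1$. There are two minimal RDPs with horizon $H$, with $A,O,R\le4$ and $Q=H+3$, and a common regular behavior policy for which $d_{\min}=d$. Their distinguishability is $\mu$ in $L^{\mathsf p}_\infty$, and also in every language metric that includes the language "some reward equals 1". Moreover:*

1. *Any algorithm that returns the correct RDP with probability at least $1-\eta$ in both cases needs $N\ge\dfrac{\log(1/(4\eta))}{8d\mu^2}$.*
2. *AdaCT-H with the CMS test never returns the correct RDP if $N\le8H$.*

Every family $\mathcal X_{i,j,k}$ of [1] includes this language. Take $d=\frac15$ and $\delta=1/(32AOQ)$, so that [1] asserts success with probability at least $\frac78$. With $H=1$ and $\mu\to0$, part 1 contradicts both bounds in (1). With $\mu=\frac14$ and $H\to\infty$, part 2 contradicts the factor $\sqrt H$. For $H=1$ and small $\delta$, part 1 matches Theorems 1 and 2 up to a constant factor.

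The error in [1] is in its Appendix C. The required multiset size $M$, of order $\mu_0^{-2}$, is substituted into a condition of the form $N\gtrsim\sqrt M/d$, where $d$ is an occupancy. That condition does not make the multiset reach size $M$, since its expected size is $Nd$.

## 5 Conclusion

Both variants of AdaCT-H are correct for the same reason. With high probability, every multiset of the oracle run is large and accurately summarized, and then the test gives the oracle's answers. The argument uses the estimator only through Lemma 4 and the inequality $\beta_t\ge\log(1/\delta)$, so it applies to any other estimator with these two properties.

## References

[1] A. Deb, R. Cipollone, A. Jonsson, A. Ronca, M. S. Talebi. Tractable offline learning of regular decision processes. arXiv:2409.02747, 2024.

[2] R. Cipollone, A. Jonsson, A. Ronca, M. S. Talebi. Provably efficient offline reinforcement learning in regular decision processes. *NeurIPS*, 2023.

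[3] A. Deb, R. Cipollone, A. Jonsson, A. Ronca, M. S. Talebi. Offline RL in regular decision processes: Sample efficiency via language metrics. *ICLR*, 2025.

[4] K. Murjani, N. Patel. Exact distinguishability in non-Markovian decision processes. arXiv:2610.01527, 2026.

[5] R. C. Carrasco, J. Oncina. Learning stochastic regular grammars by means of a state merging method. *ICGI*, 1994.

[6] D. Ron, Y. Singer, N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. *J. Comput. Syst. Sci.* 56, 1998.

[7] A. Clark, F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *JMLR* 5, 2004.

[8] B. Balle, J. Castro, R. Gavaldà. Adaptively learning probabilistic deterministic automata from data streams. *Machine Learning* 96, 2014.

[9] R. Baumgartner, S. Verwer. PAC learning PDFA from data streams. arXiv:2604.02244, 2026.

[10] M. Bellare, P. Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. *EUROCRYPT*, 2006.

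[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[12] G. Cormode, S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms* 55, 2005.

[13] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Pseudocode

This is AdaCT-H as used in [1, 2].

- Let layer $0$ consist of $q_0$, with $\mathcal Z(q_0)=\mathcal D$.
- For $t=0,\dots,H$:
  1. For each state $q$ of layer $t$ and each pair $ao$, form the candidate $qao$. Its multiset $\mathcal Z(qao)$ contains the members of $\mathcal Z(q)$ that begin with $ao$, with their first step removed.
  2. *Promote* a largest candidate $qao$: make it a state of layer $t+1$, reached from $q$ on input $ao$.
  3. For each remaining candidate $qao$ in turn, apply test (5) to $\mathcal Z(qao)$ and $\mathcal Z(q')$ for every current state $q'$ of layer $t+1$.
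     - If all answers are "distinct", promote $qao$.
     - Otherwise *merge* it: choose a $q'$ not declared distinct, direct $(q,ao)$ to $q'$, and add $\mathcal Z(qao)$ to $\mathcal Z(q')$.
- Return the states and transitions.

## B Proof of Theorems 1 and 2

Call a multiset $\mathcal Z$ of suffixes $e_{t+1:H}$ *accurate* for a distribution $p$ if

$$
L_{\mathcal X}(\tilde p_{\mathcal Z},p)<\tfrac12\sqrt{\beta_t/|\mathcal Z|}.
$$

**Lemma 4.** *For either test, a multiset of $n\ge1$ independent draws from $p$ is accurate for $p$ with probability at least $1-\delta/2$.*

*Proof.* Fix $X\in\mathcal X_t$, and consider the event $|\tilde p_{\mathcal Z}(X)-p(X)|\ge\frac12\sqrt{\beta_t/n}$.

For the language test, (2) bounds its probability by $2\exp(-\beta_t/2)=\delta/(2|\mathcal X_t|)$.

For the CMS test, the event requires a sampling error of at least $\varepsilon$ or a sketch error above $\varepsilon$. By (2), (3) and (4), its probability is at most $2\delta_c\le\delta/(2|\mathcal X_t|)$.

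In both cases, a union bound over $X$ gives the claim. ∎

*Proof of Theorems 1 and 2.* Let $\beta=\max_t\beta_t$ and $m=4\beta/\mu_0^2$. In both theorems, the hypothesis says $Nd_{\min}\ge2m$.

**Step 1: the oracle run.** Run AdaCT-H on the same data and hash functions, with the test replaced by an oracle. In iteration $t$, the oracle answers "distinct" exactly when the episodes behind the two multisets have different true states $q_{t+1}$.

Suppose that layer $t$ groups the episodes by $q_t$, as layer $0$ does. Then the candidates group them by $(q_t,a_to_t)$, which determines $q_{t+1}$. So the oracle's answers are well defined, and layer $t+1$ groups the episodes by $q_{t+1}$. By induction, the oracle run returns $\mathbf R$ provided that every possible transition occurs in $\mathcal D$.

**Step 2: its multisets are accurate and large.** Iteration $t$ of the oracle run forms at most $2AO|\mathcal Q_t|$ multisets, one for each candidate and one for each merge. Which episodes contribute to each multiset depends only on the prefixes $e^k_{0:t}$.

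Condition on these prefixes. By (M), each multiset is then an i.i.d. sample of fixed size from $p_q$, where $q$ is its true state. Apply Lemma 4 and a union bound, average over the prefixes, and sum over $t$. Except with probability at most $AOQ\delta$,

> **(a)** every multiset of the oracle run is accurate for the suffix law of its true state.

The number $n$ of episodes that use a given possible transition is binomial with parameters $N$ and $d\ge d_{\min}$. By Markov's inequality,

$$
\mathbb P(n<m)\le2^m\,\mathbb E[2^{-n}]=2^m(1-d/2)^N\le2^m\exp(-m)\le\exp(-m/4)\le\delta,
$$

where the last step uses $m/4\ge\beta\ge\log(1/\delta)$. So, except with probability at most $AOQ\delta$,

> **(b)** every possible transition is used by at least $m$ episodes.

**Step 3: the test agrees with the oracle.** Assume (a) and (b), which hold together with probability at least $1-2AOQ\delta$. Let $\mathcal Z_1,\mathcal Z_2$ be two multisets compared in the oracle run, with true states $q,q'$, and let $T$ be their threshold in (5).

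Each of them contains the multiset of a nonempty candidate, so (b) gives $T\le\sqrt{\beta/m}=\mu_0/2$. By (a) and the triangle inequality,

$$
\big|L_{\mathcal X}(\tilde p_{\mathcal Z_1},\tilde p_{\mathcal Z_2})-L_{\mathcal X}(p_q,p_{q'})\big|<\tfrac T2+\tfrac T2=T.
$$

If $q=q'$, the test statistic is therefore below $T$. If $q\ne q'$, it exceeds $\mu_0-T\ge T$. Thus test (5) gives the oracle's answer at every comparison of the oracle run.

The real run can depart from the oracle run only at a comparison where these answers differ. Hence the two runs coincide, and by (b) and Step 1 they return $\mathbf R$. ∎

## C Proof of Theorem 3

We write Example 1 as two RDPs, $\mathbf R_+$ and $\mathbf R_-$. Layer 1 is $\{q_+,q_-\}$, and every other layer has one state. The first observation is the cue. Cue $x$ leads to $q_+$, cue $y$ leads to $q_-$, and cue $z$ leads to $q_\pm$ in $\mathbf R_\pm$.

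Betting in $q_\pm$ pays 1 with probability $\frac12\pm\mu$. All other rewards are 0. The observations at times $1,\dots,H-1$ equal $x$, and $o_H=o_\bot$. From time 1 on, the behavior policy bets or passes uniformly. The states $q_+$ and $q_-$ have different outputs, so both RDPs are minimal.

The transition on $z$ has occupancy $d$. Every other possible transition has occupancy at least $(1-d)/4\ge d$, so $d_{\min}=d$.

The laws $p_{q_+}$ and $p_{q_-}$ have total variation distance $\mu$, which bounds every language metric. This value is attained by the one-step prefix in which a bet pays 1, and by the language "some reward equals 1". So the distinguishability is $\mu$.

*Part 1.* The two episode laws differ only in the reward that follows cue $z$ and a bet, which occur together with probability $d/2$. Their Kullback–Leibler divergence is therefore

$$
\frac d2\cdot2\mu\log\frac{1+2\mu}{1-2\mu}\le\frac{4d\mu^2}{1-2\mu}\le8d\mu^2.
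$$

Let $P_\pm$ be the joint law of the dataset and the algorithm's internal randomness under $\mathbf R_\pm$. By independence, $\mathrm{KL}(P_+\|P_-)\le8Nd\mu^2$.

The Bretagnolle–Huber inequality [13, Theorem 14.2] states that every event $E$ satisfies

$$
P_+(E^c)+P_-(E)\ge\tfrac12\exp\big(-\mathrm{KL}(P_+\|P_-)\big).
$$

Let $E$ be the event that the output sends cues $x$ and $z$ to the same state. Then $E^c$ is an error under $\mathbf R_+$, and $E$ is an error under $\mathbf R_-$. Hence $2\eta\ge\frac12\exp(-8Nd\mu^2)$, which rearranges to the claim.

*Part 2.* All CMS estimates $\tilde p_{\mathcal Z}(X)$ lie in $[0,1]$, so the statistic in (5) is at most 1. Since $ARO\ge4$, we have $\beta_0>8H\ge N$, so every threshold in iteration 0 exceeds 1. All candidates are merged, and the learned layer 1 has one state instead of two. ∎
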